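\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[textwidth=6in,textheight=8.5in,centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\def\E{{\mathbb E}}
\def\V{{\mathbb V}}
\def\Pr{{\mathbb P}}
\def\N{{\cal N}}
\def\cP{{\cal P}}
\def\cB{{\cal B}}
\def\cG{{\cal G}}
\def\cW{{\cal W}}
\def\Kl{\text{\rm KL}}
\def\kl{\text{\rm kl}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{The Cost of Exactly Gaussian Noise\\ in Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of inference with an estimated likelihood rests on an idealization: the error in the log-likelihood is normal, with a variance $\sigma^2$ that does not depend on the parameter. We determine how many particles are needed to make this literally true. The likelihood is a product of $n$ means of bounded importance weights, whose distributions are unknown apart from a positive lower bound on the means. We construct a sequential estimator whose log-error is exactly $\N(-\sigma^2/2,\sigma^2)$ for all such distributions. Its expected number of particles is $(c+o(1))n^2/\sigma^2$, where $c$ is the value of a linear program in Kullback-Leibler divergences. No exact estimator has a smaller constant at any weight distribution. The result covers fixed $\sigma^2$ with $n\to\infty$, and allows $\sigma^2$ to grow almost linearly in $n$. The constant is set by large deviations and typically exceeds the one suggested by the central limit theorem. We obtain the same sharp result for exactly normal estimation of a bounded mean, or of any smooth function of it.

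\medskip
\noindent{\bf Keywords.} Bernoulli factory, comparison of experiments, importance sampling, pseudo-marginal methods, sequential estimation, variational Bayes.
\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a likelihood $p(y|\theta)$ cannot be evaluated but has an unbiased estimator $\wh p(y|\theta)$, and write $z=\log\wh p(y|\theta)-\log p(y|\theta)$. Much of what is known about algorithms that use $\wh p$ is derived from the hypothesis
\begin{equation}\label{eq:ideal}
z\sim\N(-\sigma^2/2,\sigma^2)\quad\text{for every }\theta,
\end{equation}
with $\sigma^2$ chosen by the user. It underlies the tuning rules for pseudo-marginal Metropolis-Hastings \citep{Pitt:2012,Doucet:2015,Sherlock:2015} and for importance sampling squared \citep{Tran:2013}. In the Variational Bayes with Intractable Likelihood (VBIL) method of \citet{Tran:2017}, the noise also affects what the algorithm converges to. Their Assumptions 1 and 2 impose the first two moments of \eqref{eq:ideal}, and this ensures that VBIL minimizes the divergence to the true posterior. The penalty method of \citet{Ceperley:1999} uses the whole normal law.

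Standard estimators satisfy \eqref{eq:ideal} only in a limit \citep{Berard:2014,Deligiannidis:2018}, and \citet{Sherlock:2024} shows that tuning based on it can hide serious problems. This paper asks whether an estimator can satisfy \eqref{eq:ideal} exactly, and what the smallest possible cost is.

We answer both questions for likelihoods that are products of $n$ importance sampling integrals, as in panel data models and approximate Bayesian computation (ABC). When the weights have a known upper bound and their means have a known positive lower bound, \eqref{eq:ideal} is attainable for every $\sigma^2$. If either bound is simply dropped, it is not attainable at finite expected cost. The main result gives the optimal expected number of particles, including the leading constant, and a single estimator attains it simultaneously over the weight distributions. The constant is not a function of the variances of the weights. An exactly normal estimator has prescribed tails under distributions far from the true one, so it must collect enough evidence against all of them. We show that, to first order, this evidence is all that exactness costs.

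Several earlier results are related to ours. The closest is that of \citet{Huber:2017}, who estimates the mean of a variable in $[0,1]$ with a relative error that has a known inverse gamma law. \citet{He:2022} remove the bias of VBIL by multilevel Monte Carlo, which controls the mean of the noise but not its law. \citet{Lou:2024} use signed kernels to transform one location model into another, in general approximately. For experiments with two parameter values, exact conversion in large samples is known to be governed by ratios of divergences \citep{Mu:2021}. Bernoulli factories \citep{Keane:1994,Nacu:2005} are exact over a continuum of parameter values, and their cost is measured, as here, by the number of inputs. Our lower bound is the change-of-measure argument of sequential design \citep{Chernoff:1959,Garivier:2016}. The new part is its attainment. To our knowledge the optimal cost of an exactly normal estimator was not known even for a single coin.

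Section \ref{sec:main} states the results. Section \ref{sec:construction} constructs the estimator. Its main step turns any sufficiently accurate approximation with sub-Gaussian tails into an exactly normal estimator at almost no extra cost. Section \ref{sec:applications} gives applications. Proofs are in the Appendix.

\section{Likelihood estimation with exactly Gaussian noise}\label{sec:main}
Fix $\theta$. There are $n$ sources of weights. Source $i$ produces independent draws from an unknown law $P_i$ with mean $\mu_i$, and the likelihood is $\prod_{i=1}^n\mu_i$. Write $P=(P_1,\dots,P_n)$, and let $\cP_a$ be the set of laws on $[0,1]$ with mean at least $a$.

\begin{assumption}\label{ass:bounds}
For a known $a\in(0,1)$, $P\in\cP_a^n$.
\end{assumption}

Any known upper bound on the weights can be rescaled to 1. A \emph{procedure} takes draws one at a time. It chooses the next source, or stops and returns a number, using the earlier draws and auxiliary randomness. Its cost is the total number $N$ of draws, or particles. We call it \emph{exact} if, for every $P\in\cP_a^n$, it stops almost surely and returns $\wh p$ with
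\[
\log\wh p-\sum_{i=1}^n\log\mu_i\sim\N(-\sigma^2/2,\sigma^2).
\]
In particular, $\wh p$ is then unbiased.

Let $\psi(P)=n^{-1}\sum_i\log\mu_i$. Call $\omega\in[0,\infty)^n$ \emph{feasible} for $P$ if
\begin{equation}\label{eq:feasible}
\frac1n\sum_{i=1}^n\omega_i\,\Kl(P_i\|Q_i)\ \geq\ \frac12\big(\psi(Q)-\psi(P)\big)^2
\end{equation}
for all $Q\in\cP_a^n$ for which the divergences are finite. Define
\begin{equation}\label{eq:constant}
c_a(P)=\inf\Big\{\frac1n\sum_{i=1}^n\omega_i:\ \omega\text{ is feasible for }P\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:bounds} holds.\\
(i) For all $n$ and $\sigma^2$, every exact procedure satisfies
\[
\E_PN\geq c_a(P)\,\frac{n^2}{\sigma^2}\quad\text{for all }P\in\cP_a^n.
\]
(ii) For all $n$ and $\sigma^2$, there is an exact procedure with $\E_PN\leq A(1+n^2/\sigma^2)$, where $A$ depends only on $a$.\\
(iii) Fix $\epsilon>0$, $\kappa\geq1$ and $a'\in(a,1)$, and put $m=n/\sigma^2$. There is $m_0=m_0(\epsilon,\kappa,a,a')$ such that, whenever $m\geq m_0$ and $n\leq m^\kappa$, some exact procedure satisfies
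\[
\E_PN\leq(1+\epsilon)\,c_a(P)\,\frac{n^2}{\sigma^2}\quad\text{for all }P\in\cP_{a'}^n.
\]
\end{theorem}

Part (iii) applies when $n$ is fixed and $\sigma^2\to0$. It also applies when $n\to\infty$ and $\sigma^2\leq n^{1-1/\kappa}$, which includes both the choice $\sigma^2\approx1$ recommended for pseudo-marginal methods and the large values recommended for VBIL. Only the cost is asymptotic. The procedure is exact on the whole of $\cP_a^n$.

\subsection{The size of the constant}
Let $\gamma_i^2$ be the variance of $P_i$ divided by $\mu_i^2$, and let $\bar\gamma=n^{-1}\sum_i\gamma_i$. The delta method gives the variance $\sum_i\gamma_i^2/N_i$ for the log of the usual estimator with $N_i$ particles from source $i$. The cheapest way to make this equal to $\sigma^2$ uses $\bar\gamma^2n^2/\sigma^2$ particles. So $\bar\gamma^2$ is the natural benchmark for $c_a(P)$.

\begin{proposition}\label{prop:constant}
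(i) We have $\bar\gamma^2\leq c_a(P)\leq1/(4a^2)$, and $c_a(P)$ is bounded below by a positive number that depends only on $a$.\\
(ii) If $P_1=\dots=P_n$, then
\begin{equation}\label{eq:single}
c_a(P)=\sup_{Q\in\cP_a,\ Q\neq P_1}\frac{\big(\log\int w\,dQ(w)-\log\mu_1\big)^2}{2\,\Kl(P_1\|Q)}.
\end{equation}
If also $\mu_1>a$ and $\gamma_1>0$, then $c_a(P)>\gamma_1^2$ whenever $\int(w/\mu_1-1)^3dP_1(w)\neq\frac32\gamma_1^4$.\\
(iii) A procedure that is exact for all weight laws on $[0,1]$ with positive means has $\E_PN=\infty$ at every such $P$. The same is true of a procedure that is exact for all weight laws on $[0,\infty)$ with finite means at least $a$.
\end{proposition}

\subsection{Smooth functions of bounded means}
Theorem \ref{thm:main} is deduced from a result that does not involve likelihoods. Let $g$ be infinitely differentiable on $[0,1]$, and from now on let
\[
\psi(P)=\frac1n\sum_{i=1}^ng(\mu_i),\qquad P\in\cP_0^n.
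\]
Define feasibility and $c_g(P)$ by \eqref{eq:feasible} and \eqref{eq:constant}, with this $\psi$ and with $Q$ ranging over $\cP_0^n$.

\begin{theorem}\label{thm:smooth}
(i) A procedure whose output has law $\N(\psi(P),1/M)$ for every $P\in\cP_0^n$ satisfies $\E_PN\geq c_g(P)M$ for every $P$.\\
(ii) Fix $\epsilon>0$ and $\kappa\geq1$, and put $m=M/n$. If $m\geq m_0(\epsilon,\kappa,g)$ and $n\leq m^\kappa$, there is such a procedure with $\E_PN\leq(c_g(P)+\epsilon)M$ for every $P\in\cP_0^n$.
\end{theorem}

With $n=1$ and $g(\mu)=\mu$, this gives the optimal cost of an exactly normal estimator of a bounded mean. For a fair coin the constant is the variance $1/4$, so exactness is free to first order. For the point mass at zero, the variance vanishes but the constant is $\sup_{0<\nu<1}\nu^2/\{-2\log(1-\nu)\}\approx0.204$.

\section{Construction of the estimator}\label{sec:construction}
This section works in the setting of Theorem \ref{thm:smooth}, with a fixed $\eta\in(0,1)$. The letter $C$ denotes constants that depend only on $g$, $\kappa$ and $\eta$. Limits are taken as $m\to\infty$, uniformly in $P$ and in $n\leq m^\kappa$. A quantity is \emph{negligible} if it is $O(m^{-p})$ for every $p$. Since $M\leq m^{\kappa+1}$, it is then also $O(M^{-p})$ for every $p$. By Jackson's theorem there are polynomials $g_D$ of degree at most $D$ with
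\begin{equation}\label{eq:jackson}
\sup_{[0,1]}|g-g_D|=O(D^{-p})\quad\text{for every }p.
\end{equation}

\subsection{Bounded unbiased estimators}
Call $F:\cP_0^n\to\mathbb R$ a \emph{polynomial of degree $D$} if $F(P)$ is the expectation of a bounded measurable function of $D$ draws from each source. Write $\|F\|=\sup_P|F(P)|$. The function being averaged may be far larger than $\|F\|$. The next lemma shows that polynomially many draws always suffice to remove this gap, although $\cP_0^n$ has infinite dimension.

\begin{lemma}\label{lem:poly}
Let $F$ be a polynomial of degree $D\geq1$, let $B\geq8nD^4$, and let $\wh P$ consist of the empirical laws of $B$ draws from each source. There is a function $F^*$ such that, for all $P\in\cP_0^n$,
\[
\E_PF^*(\wh P)=F(P),\qquad\|F^*-F\|\leq\frac{8nD^4}{B}\|F\|.
\]
In particular, $\|F^*\|\leq2\|F\|$.
\end{lemma}

The estimator is the bootstrap bias correction iterated infinitely often \citep{Hall:1988,Jiao:2020}. A randomized telescoping sum \citep{Rhee:2015} extends it beyond polynomials.

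\begin{lemma}\label{lem:series}
Let $D_0$ be a positive integer. Suppose that $\|F\|\leq A$, and that for each $D\geq D_0$ there is a polynomial $F_D$ of degree $D$ with $\|F-F_D\|\leq A(D_0/D)^5$. Then $F(P)$ has an unbiased estimator that is bounded in absolute value by $70A$ and uses at most $16n^2D_0^4$ draws on average.
\end{lemma}

Combining such an estimator with the Poisson coin of \citet{Beskos:2006} gives an exact sampler whose cost has the right order but a poor constant.

\begin{lemma}\label{lem:crude}
For every $V>0$, a variable with law $\N(\psi(P),V)$ can be generated using at most $A_g(1+1/V)$ draws on average, where $A_g$ depends only on $g$.
\end{lemma}

\subsection{An approximate sampler with the optimal cost}
Let $\phi_v$ be the $\N(0,v)$ density. For real numbers $b_1,\dots,b_J$, the function
\[
f=\prod_{j=1}^J\Big(1-b_j\frac{d}{dx}\Big)\phi_v
\]
satisfies
\begin{equation}\label{eq:transform}
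\int e^{tx}f(x)\,dx=e^{vt^2/2}\prod_{j=1}^J(1+tb_j),\qquad t\in\mathbb C.
\end{equation}
If $J$ is Poisson with mean $\lambda$ and the $b_j$ are i.i.d.\ and bounded, the product is the Poisson estimator of $\exp(t\lambda\E b_1)$. Thus $f$ is an unbiased estimator of a normal density centered at $\lambda\E b_1$. It takes negative values, so we truncate it, as \citet{Lou:2024} do with their signed kernels. Put $b=\sum_jb_j$, $s^2=v-\sum_jb_j^2$ and $L=\log m$. Let $\wt f$ be the restriction of $f$ to $[b-Ls,b+Ls]$, divided by its integral.

Take $D=\lceil m^{1/1000}\rceil$, $B=D^{10}$ and $\rho=m^{-1/5}$. No attempt is made to optimize these exponents.

\begin{lemma}\label{lem:signed}
Suppose that $\max_j|b_j|\leq CB/m$, $v\leq C/m$ and $s^2\geq\eta/(2m)$. For large $m$, $\wt f$ is a probability density and $\sup|\wt f-f|$ is negligible. Moreover, there are a constant $c_1>0$ and a negligible sequence $\epsilon_m$ such that, for real $|t|\leq c_1m/B$,
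\begin{equation}\label{eq:mgf}
\int e^{tx}\wt f(x)\,dx\leq(1+\epsilon_m)\,e^{vt^2/2}\prod_{j=1}^J(1+tb_j).
\end{equation}
\end{lemma}

Let $\xi$ denote the unbiased estimator of $g_D(\mu_i)$ that Lemma \ref{lem:poly} computes from a batch of $B$ draws from the single source $i$. Let $\cW$ be the 1-Wasserstein distance on $\cP_0$, and use its maximum over the coordinates on $\cP_0^n$. Fix a finite $\rho$-net of this compact space. To each net point $P^\circ$ attach a reference $R\in\cP_0^n$ within distance $2\rho$ of $P^\circ$, and a vector $\omega$ feasible for $R$, such that
\begin{equation}\label{eq:optimism}
\min_i\omega_i\geq\eta,\qquad\frac1n\sum_i\omega_i\leq\inf\{c_g(Q):\cW(Q,P^\circ)\leq2\rho\}+2\eta.
\end{equation}
Let $r_i$ be the mean of $R_i$, and let $\wt\gamma_i^2$ be $g'(r_i)^2$ times the variance of $R_i$. The Appendix shows that feasibility implies
\begin{equation}\label{eq:local}
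\Gamma:=\frac1n\sum_i\frac{\wt\gamma_i^2}{\omega_i}\leq1.
\end{equation}
Put $v_i=(\wt\gamma_i^2/\omega_i+1-\Gamma+\eta)/m$, so that $n^{-2}\sum_iv_i=(1+\eta)/M$.

\begin{algorithm}\label{alg:approx}\mbox{}
\begin{enumerate}
\item Take a pilot sample of size $\lceil\sqrt m\rceil$ from each source. Find the net point closest to the empirical laws, and use its $R$ and $\omega$.
\item For each $i$, take $N_i=\lceil(1+\eta)m\omega_i\rceil$ new draws, with empirical law $\wh P_i$. Generate a Poisson variable $J_i$ with mean $\lambda_i=m\omega_i/B$. Report failure if $J_iB>N_i$. Otherwise compute $\xi_{i1},\dots,\xi_{iJ_i}$ from the first $J_i$ batches of these draws, and put $b_{ij}=(\xi_{ij}-g(r_i))/\lambda_i$.
\item Report failure unless, for every $i$,
\[
\sum_jb_{ij}^2\leq v_i-\frac{\eta}{2m},\qquad\Big|\sum_jb_{ij}\Big|\leq m^{-1/10},\qquad\cW(\wh P_i,R_i)\leq5\rho.
\]
\item Generate $X_i$ from the density $\wt f$ built from $v_i$ and $(b_{ij})_j$, independently for each $i$. Return $Y_0=n^{-1}\sum_i(g(r_i)+X_i)$.
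\end{enumerate}
\end{algorithm}

The draws in Step 2 are used twice. They produce the estimate, and through the last test in Step 3 they exclude distant alternatives. Separate samples for the two tasks would not give the optimal constant.

\begin{proposition}\label{prop:approx}
Put $V=(1+\eta)/M$. For large $m$, Algorithm \ref{alg:approx} never uses more than $CM$ draws, and it uses at most $\{(1+\eta)(c_g(P)+2\eta)+o(1)\}M$ on average. For all $P\in\cP_0^n$:\\
(a) the total variation distance between the law of its output and $\N(\psi(P),V)$ is negligible;\\
(b) $\Pr_P\big(\text{no failure},\ |Y_0-\psi(P)|\geq x\big)\leq4e^{-x^2/(2V)}$ for all $x\geq0$.
\end{proposition}

\subsection{Removing the error}
We keep the approximate output most of the time, and on the rare remaining occasions sample from what is missing. This is in the spirit of the acceptance-complement method \citep{Devroye:1986}. The difficulty is that the missing part depends on the unknown $P$, and must be sampled much faster than the reciprocal of its mass.

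Put $V_1=(1+\eta)V$ and $\delta=M^{-10}$. Let $d_P$ be the target density, that of $\N(\psi(P),V_1)$. Let $\wt d_P$ be the sub-probability density of $Y=Y_0+\N(0,\eta V)$ on the event of no failure, where the added noise is independent. With $Z$ standard normal, define $u_0$ and $\chi$ by
\[
\Pr\big(\sqrt{1+1/\eta}\,|Z|>u_0\big)=\delta,\qquad\chi(u)=\Pr\big(|u-Z/\sqrt\eta|\leq u_0\big).
\]
For $x\in\mathbb R$, write $u=(x-\psi(P))/\sqrt{V_1}$ and
\[
e_x(P)=\chi(u)\Big(\frac{\wt d_P(x)}{d_P(x)}-1\Big).
\]

\begin{lemma}\label{lem:error}
For large $m$ and every $x$, $e_x(P)$ has an unbiased estimator $\wh e_x$ with $|\wh e_x|\leq\delta$ that uses at most $CM^{10}(1+x^2)^8$ draws on average.
\end{lemma}

In the next algorithm, each normal variable with mean $\psi(P)$ is generated by Lemma \ref{lem:crude}, and each operation uses fresh draws.

\begin{algorithm}\label{alg:exact}\mbox{}
\begin{enumerate}
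\item With probability $\delta$, go to Step 2. Otherwise run Algorithm \ref{alg:approx}, and go to Step 2 if it fails. Form $Y$ and generate $Y'\sim\N(\psi(P),V_1/\eta)$. Return $Y$ if $|Y-Y'|\leq u_0\sqrt{V_1}$, and otherwise go to Step 2.
\item Repeat the following until a value is returned.
\begin{itemize}
\item With probability $2/3$, generate $X\sim\N(\psi(P),V_1)$ and then $\wh e_X$. Return $X$ with probability $\frac12\{1-(1-\delta)\wh e_X/\delta\}$.
\item Otherwise generate $T\sim\N(\psi(P),V_1/(1+\eta))$, and generate $\Delta\sim\N(0,(1+1/\eta)V_1)$ conditioned on $|\Delta|>u_0\sqrt{V_1}$. Return $T+\eta\Delta/(1+\eta)$ with probability $1-\delta$.
\end{itemize}
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:exact}
For large $m$ and every $P\in\cP_0^n$, the output of Algorithm \ref{alg:exact} has law $\N(\psi(P),V_1)$. Its expected cost exceeds that of Algorithm \ref{alg:approx} by at most $A_g\eta M+C$.
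\end{proposition}

Lemma \ref{lem:error} and Proposition \ref{prop:exact} use Algorithm \ref{alg:approx} only through (a), (b) and the bound $CM$. Any other procedure with these properties can be made exact in the same way.

\section{Applications}\label{sec:applications}
\subsection{Application to VBIL in panel data models}
In a generalized linear mixed model, $\mu_i=\int p(y_i|\alpha_i,\theta)p(\alpha_i|\theta)\,d\alpha_i$. If the responses are discrete and the random effects are drawn from $p(\alpha_i|\theta)$, as in the examples of \citet{Tran:2017}, the weights $p(y_i|\alpha_i,\theta)$ lie in $[0,1]$. For the logistic model, a lower bound $a=a(\theta)$ follows by restricting the integral to a bounded set. The law of $z$ is unaffected if $a$ varies with $\theta$.

VBIL minimizes $\Kl(q\|\pi)-\int q(\theta)\E(z|\theta)\,d\theta$ over variational densities $q$, where $\pi$ is the posterior. With the estimator of Theorem \ref{thm:main} this equals $\Kl(q\|\pi)+\sigma^2/2$, for every $n$ and $\sigma^2$. Adding $\sigma^2/2$ to the VBIL lower bound therefore recovers the lower bound based on the true likelihood. The proof of Theorem 1 of \citet{Tran:2017} uses their Assumptions 1 and 2 only through $\E(z|\theta)=-\sigma^2/2$ and $\V(z|\theta)=\sigma^2$, and these now hold by construction.

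\subsection{Application to ABC}
With an indicator kernel, the ABC weight is a Bernoulli variable whose mean $p$ is the acceptance probability. Write $\kl(p,\nu)$ for the divergence between Bernoulli laws. For $n=1$ and $a<p<1$, the Appendix shows that
\begin{equation}\label{eq:abc}
c_a(P)=\frac{\log^2(p/a)}{2\,\kl(p,a)}.
\end{equation}
The cost is determined by the most distant alternative on the low side. For $p=10^{-2}$ and $a=10^{-4}$ the constant is about 293, while $\gamma_1^2=99$.

\subsection{Application to Markov chain Monte Carlo}
For an exact estimator, the Gaussian noise hypothesis of \citet{Pitt:2012} and \citet{Doucet:2015} holds at finite $n$. The penalty method also becomes available. Given a symmetric proposal $\theta'$, compute fresh independent estimates at $\theta$ and $\theta'$, and accept with probability
\[
\min\Big\{1,\ \frac{p(\theta')\wh p(y|\theta')}{p(\theta)\wh p(y|\theta)}\,e^{-\sigma^2}\Big\},
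\]
where $p(\theta)$ is the prior. The error in the log-ratio is exactly $\N(0,2\sigma^2)$, so the chain is reversible with respect to $\pi$ by the result of \citet{Ceperley:1999}. No likelihood estimate is carried from one iteration to the next.

\section{Conclusion}
Gaussian likelihood noise with a prescribed variance can be produced exactly, and its optimal cost is given by the program \eqref{eq:constant}. Two limitations should be noted. First, our cost is the number of particles. The rarely used correction $\wh e_x$ involves very heavy arithmetic and the threshold $m_0$ is large, so the construction identifies the optimum but is not a practical implementation. Second, the sources are independent. We have not determined the sharp constant for particle filters in state space models.

\section*{Appendix}
Throughout, $\Lambda=\sup|g'|$. Pinsker's inequality gives $\Kl(P_i\|Q_i)\geq2(\mu_i-\nu_i)^2$, where $\nu_i$ is the mean of $Q_i$. Hence $\omega_i\equiv\Lambda^2/4$ is feasible and $c_g(P)\leq\Lambda^2/4$.

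\begin{proof}[Proof of Theorems \ref{thm:main}(i) and \ref{thm:smooth}(i)]
In Theorem \ref{thm:main}, put $M=n^2/\sigma^2$, so that $(\log\wh p+\sigma^2/2)/n\sim\N(\psi(P),1/M)$. We may assume that $\E_PN<\infty$. Let $N_i$ count the draws from source $i$, and let $Q$ be an alternative with finite divergences. By the chain rule, the divergence between the laws under $P$ and $Q$ of the auxiliary randomness and the first $k$ steps is at most $\sum_i\E_PN_i\,\Kl(P_i\|Q_i)$. Letting $k\to\infty$ gives the same bound for the whole run. By the data processing inequality, this bound is at least the divergence between the two outputs, which is $M(\psi(Q)-\psi(P))^2/2$. So $\omega_i=n\E_PN_i/M$ is feasible, and its average is $\E_PN/M$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:local}]
For small $t>0$, let $dQ_i=\{1+tg'(r_i)(w-r_i)/\omega_i\}\,dR_i(w)$. Then $\Kl(R_i\|Q_i)=t^2\wt\gamma_i^2/(2\omega_i^2)+o(t^2)$ and $\psi(Q)-\psi(R)=t\Gamma+o(t)$. Feasibility gives $\Gamma\geq\Gamma^2$.
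\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:constant}]
(i) The upper bound follows from Pinsker's inequality as above, with $\Lambda=1/a$. For $g=\log$, the perturbation used to prove \eqref{eq:local} does not decrease the means, so it stays in $\cP_a^n$. Thus $n^{-1}\sum_i\gamma_i^2/\omega_i\leq1$ for every positive feasible $\omega$, and the Cauchy-Schwarz inequality gives $c_a(P)\geq\bar\gamma^2$.

Next, mix each $P_i$ in equal proportions with the point mass at 1, or else mix each with the point mass at $a$. All divergences from the $P_i$ are at most $\log2$. The two resulting values of $\psi$ differ by at least $\ell=\log(2/(1+a))$, so one is at distance at least $\ell/2$ from $\psi(P)$. Hence $c_a(P)\geq\ell^2/(8\log2)$.

(ii) Taking all $Q_i$ equal shows that $c_a(P)$ is at least the supremum in \eqref{eq:single}. Setting every $\omega_i$ equal to this supremum is feasible, by the convexity of the square. Put $U=w/\mu_1-1$ and $dQ=(1+tU)\,dP_1$, which lies in $\cP_a$ for small $t$ of either sign. Its mean is $\mu_1(1+t\gamma_1^2)$, and $\Kl(P_1\|Q)=t^2\gamma_1^2/2-t^3\E U^3/3+O(t^4)$. The ratio in \eqref{eq:single} is therefore $\gamma_1^2+t(\frac23\E U^3-\gamma_1^4)+O(t^2)$.

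(iii) If $\E_PN<\infty$, the proof of Theorem \ref{thm:main}(i) gives a finite $\omega$ that satisfies \eqref{eq:feasible} over the larger class. Change only the first source. In the first case, let $Q_1$ be $tP_1$ plus mass $1-t$ at zero. The divergence is at most $\log(1/t)$ and the log-likelihood changes by $\log t$, which contradicts \eqref{eq:feasible} as $t\to0$. In the second case, let $Q_1$ be $P_1/2$ plus mass $1/2$ at a point tending to infinity. The divergence is at most $\log2$ and the change in the log-likelihood is unbounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Put $(\cB F)(P)=\E_PF(\wh P)$. Expanding the empirical laws writes $F(\wh P)$ as an average of terms, each involving at most $D$ draws from each source. So $\cB F$ is again a polynomial of degree $D$. We claim that
\begin{equation}\label{eq:contraction}
\|\cB F-F\|\leq\frac{4nD^4}{B}\|F\|.
\end{equation}
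Write $P_i$ as the average of $B$ copies of itself. Replace these copies by point masses at independent draws, one copy and one source at a time. In a single step, the $i$th argument of $F$ changes from $(1-1/B)S+Q/B$ with $Q=P_i$ to the same expression with $Q$ the point mass at a new draw. Here $S$ is the average of the other $B-1$ measures.

Condition on $S$ and the other arguments. For every law $Q$, the value of $F$ at $(1-t)S+tQ$ is a polynomial in $t$ of degree at most $D$, bounded by $\|F\|$ on $[0,1]$. Markov's inequality for polynomials, applied twice, bounds its second derivative by $4D^4\|F\|$. Its value at $t=0$ does not depend on $Q$. Its derivative at $t=0$ is the integral against $Q$ of a fixed bounded function, and so has the same expectation for the two choices of $Q$. By Taylor's theorem at $t=1/B$, the step changes the expectation by at most $4D^4\|F\|/B^2$. There are $nB$ steps, which proves \eqref{eq:contraction}.

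The factor in \eqref{eq:contraction} is at most $1/2$. Hence $F^*=\sum_{k\geq0}(I-\cB)^kF$ converges uniformly, satisfies $\cB F^*=F$, and obeys the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:series}]
Put $G_0=F_{D_0}$ and $G_j=F_{2^jD_0}-F_{2^{j-1}D_0}$ for $j\geq1$. Then $F=\sum_jG_j$ and $\|G_j\|\leq33A\,2^{-5j}$. Choose $j$ with probability $p_j=\frac{31}{32}2^{-5j}$, estimate $G_j$ by Lemma \ref{lem:poly}, and divide by $p_j$. The result is unbiased and bounded by $66\cdot\frac{32}{31}A\leq70A$. Its expected cost is $\sum_jp_j\,8n^2(2^jD_0)^4\leq16n^2D_0^4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:crude}]
Choose $i$ uniformly and apply Lemma \ref{lem:series} to $g(\mu_i)$, using only source $i$, with $D_0=1$. By \eqref{eq:jackson}, this gives an unbiased estimator $\zeta$ of $\psi=\psi(P)$ with expected cost at most 16 and $|\zeta|\leq A$, where $A>0$ depends only on $g$.

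Propose $x$ from the density proportional to $\exp(-x^2/2+A|x|)$. Generate a Poisson number of copies of $\zeta$, with mean $2A|x|$. Let each copy reject $x$ independently with probability $(A-\zeta\,\text{sign}(x))/(2A)$. The probability that none rejects is $\exp(-A|x|+\psi x)$, so the first accepted proposal has law $\N(\psi,1)$. The overall acceptance probability is bounded below, and the expected cost of a proposal is bounded above, in terms of $A$. Average $\lceil1/V\rceil$ such variables, and add centered normal noise to bring the variance up to $V$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:signed}]
Put $S=\sum_jb_j^2$ and $\beta=\max_j|b_j|$. Let $G(w)=(1+w)e^{-w+w^2/2}$ and $H(t)=\prod_jG(tb_j)$. By \eqref{eq:transform},
\[
\Psi(t):=\int e^{tx}f(b+x)\,dx=e^{s^2t^2/2}H(t).
\]
We use the two bounds
\begin{equation}\label{eq:G}
|G(w)|\leq e^{(\Re w)^2}\ \text{ for all }w,\qquad|G(w)-1|\leq|w|^3\ \text{ for }|w|\leq\tfrac12.
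\end{equation}
The first follows from $|1+w|^2\leq\exp(2\Re w+|w|^2)$, and the second from $G'(w)=w^2e^{-w+w^2/2}$. In particular, $|H(t)|\leq\exp\{S(\Re t)^2\}$. Fourier inversion along the lines $\Re t=x/(2v)$ and $\Re t=x/s^2$ gives, respectively,
\begin{equation}\label{eq:inversion}
|f(b+x)|\leq s^{-1}e^{-x^2/(4v)},\qquad f(b+x)=\phi_{s^2}(x)\,\E H\Big(\frac{x}{s^2}+\frac{\mathrm iZ}{s}\Big),
\end{equation}
with $Z$ standard normal.

Let $|x|\leq L^2s$. If $|Z|\leq L^3$, the argument $t$ of $H$ in \eqref{eq:inversion} satisfies
\[
\sum_j|tb_j|^3\leq|t|^3\beta S\leq CL^9Bm^{-1/2}\to0,
\]
so $H(t)=1+o(1)$ by \eqref{eq:G}. The event $|Z|>L^3$ contributes at most $2\exp(CL^4-L^6/2)$ to the expectation. Hence $f(b+x)>0$ for $|x|\leq L^2s$. Since $\int f=1$ and $s^2/v\geq1/C$, the first bound in \eqref{eq:inversion} shows that the normalizing constant of $\wt f$ is negligibly different from 1 and that $\sup|\wt f-f|$ is negligible.

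Choose $c_1$ so small that $|t|\leq c_1m/B$ implies $|t|\beta\leq1/2$ and $2|t|\beta S\leq s^2/4$. For such real $t$, \eqref{eq:G} gives $\log H(t)\geq-2|t|^3\beta S$, and so
\[
\Psi(t)\geq e^{s^2t^2/4}\geq1.
\]
If $|t|\geq4L/s$, then $\int e^{tx}\wt f(b+x)\,dx\leq e^{|t|Ls}\leq\Psi(t)$. If $|t|<4L/s$, positivity on $|x|\leq L^2s$ gives
\[
\int_{|x|\leq Ls}e^{tx}f(b+x)\,dx\leq\Psi(t)+\int_{|x|>L^2s}e^{4L|x|/s}|f(b+x)|\,dx.
\]
The last integral is negligible by \eqref{eq:inversion}. This proves \eqref{eq:mgf}.
\end{proof}

The next proof uses a duality formula of \citet{Honda:2010}. Let $R$ be a law on $[0,1]$ with mean $r$, and let $K(R,\nu)$ be the infimum of $\Kl(R\|Q)$ over laws $Q$ on $[0,1]$ with mean $\nu$. For $r<\nu<1$,
\begin{equation}\label{eq:dual}
K(R,\nu)=\max_{0\leq\alpha\leq1/(1-\nu)}\int\log\{1-\alpha(w-\nu)\}\,dR(w).
\end{equation}
They constrain the mean of $Q$ to be at least $\nu$, which gives the same infimum because $Q$ can be mixed with $R$. By reflection, \eqref{eq:dual} holds for $0<\nu<r$ with the range $-1/\nu\leq\alpha\leq0$.

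\begin{proof}[Proof of Proposition \ref{prop:approx}]
\emph{Cost.} On $[0,1]$, $\cW$ is at most the uniform distance between distribution functions. By the Dvoretzky-Kiefer-Wolfowitz inequality, the empirical law of at least $\sqrt m$ draws is within $\rho$ of the truth, except with probability at most $2\exp(-2m^{1/10})$. Call the pilot \emph{good} if this holds for all sources. A bad pilot has negligible probability. For a good pilot, $\cW(P,P^\circ)\leq2\rho$. Then $\cW(P,R)\leq4\rho$ and, by \eqref{eq:optimism}, $n^{-1}\sum_i\omega_i\leq c_g(P)+2\eta$. For any pilot this average is at most $\Lambda^2/4+2\eta$. Both statements about the cost follow.

For the rest of the proof we condition on the pilot, so that the sources are independent. Extend the new draws from each source to an infinite sequence, so that $b_{ij}$ is defined for all $j\leq J_i$. Since $|\xi|\leq C$ and $\lambda_i\geq\eta m/B$, we always have $|b_{ij}|\leq CB/m$. Also $\eta/m\leq v_i\leq C/m$. Let $\cG_i$ be the event that source $i$ passes all its tests, and on $\cG_i$ put $Y_i=g(r_i)+X_i$. Lemma \ref{lem:signed} applies on $\cG_i$. For complex $t$,
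\begin{equation}\label{eq:poisson}
e^{tg(r_i)}\,\E\prod_{j\leq J_i}(1+tb_{ij})=e^{tg_D(\mu_i)},
\end{equation}
and $g_D(\mu_i)-g(\mu_i)$ is negligible by \eqref{eq:jackson}.

\emph{Proof of (a).} We may assume that the pilot is good. Let $\bar W$ be the mean of a batch. Lemma \ref{lem:poly} and \eqref{eq:jackson} give $|\xi-g(\bar W)|\leq CB^{-3/5}$. Hence
\[
\xi-g(r_i)=g'(\mu_i)(\bar W-\mu_i)+\text{a term with $L^2$ norm }O(B^{-3/5}+\rho).
\]
As $\sqrt B\rho\to0$ and $\cW(P_i,R_i)\leq4\rho$, we get $B\,\E(\xi-g(r_i))^2=\wt\gamma_i^2+o(1)$. So $S_i=\sum_jb_{ij}^2$ satisfies
\[
\E S_i=\frac{\wt\gamma_i^2+o(1)}{m\omega_i}\leq v_i-\frac{3\eta}{4m}.
\]
The sum $S_i$ is compound Poisson, with jumps at most $CB^2/m^2$ and variance at most $CB^2/m^3$. The sum $\sum_jb_{ij}$ is compound Poisson, with mean $O(\rho)$, jumps at most $CB/m$ in absolute value and variance at most $C/m$. Apply Bernstein's inequality to these two sums and to $J_i$, and the Dvoretzky-Kiefer-Wolfowitz inequality to $\wh P_i$. It follows that $\Pr(\cG_i^c)$ is negligible.

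Let $f_i$ be the untruncated signed density and $\wh f_i$ its Fourier transform. For real $t$,
\[
\E|\wh f_i(t)|^2=e^{-v_it^2}\,\E\prod_j(1+t^2b_{ij}^2)=e^{-(v_i-\E S_i)t^2}\leq e^{-\eta t^2/(2m)}.
\]
By \eqref{eq:poisson}, Fourier inversion and the Cauchy-Schwarz inequality,
\[
\sup_x\Big|\E\big[f_i(x-g(r_i))1_{\cG_i}\big]-\phi_{v_i}\big(x-g_D(\mu_i)\big)\Big|\leq C\sqrt m\,\Pr(\cG_i^c)^{1/2}.
\]
With Lemma \ref{lem:signed}, this shows that the sub-probability density of $Y_i$ on $\cG_i$ differs from the $\N(g(\mu_i),v_i)$ density by a uniformly negligible amount. The total variation distance, with failure counted as a separate outcome, is the integral of the amount by which the first density falls short of the second. It is negligible, because the normal law has negligible mass at distance more than 1 from its mean. Summing over the $n\leq m^\kappa$ sources proves (a).

\emph{Proof of (b) for $x\leq c_1/B$.} Here the pilot is arbitrary. Decrease $c_1$ if necessary, so that the factors $1+tb_{ij}$ are always positive for $|t|\leq c_1m/B$. After applying \eqref{eq:mgf} on $\cG_i$, we may then drop the indicator of $\cG_i$ and use \eqref{eq:poisson}. This gives
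\[
\E\big[e^{t(Y_i-g(\mu_i))}1_{\cG_i}\big]\leq(1+\epsilon_m')\,e^{v_it^2/2},
\]
with $\epsilon_m'$ negligible. The product of these bounds over $i$ is at most $2\exp(n^2Vt^2/2)$. Chernoff's bound with $t=\pm mx/(1+\eta)$ proves (b) in this range.

\emph{Proof of (b) for $x>c_1/B$.} The pilot is again arbitrary. Put $\tau=m^{-1/10}$. If there is no failure, then $|Y_0-\psi(R)|\leq2\tau$. So the event in (b) is empty unless
\begin{equation}\label{eq:far}
|\psi(R)-\psi(P)|\geq x-2\tau.
\end{equation}
We bound the probability of passing the Wasserstein tests when \eqref{eq:far} holds.

If $|\mu_i-r_i|\leq\tau$, put $\nu_i=r_i$ and $\alpha_i=0$. Otherwise, let $\nu_i$ be $\mu_i$ moved a distance $\tau$ towards $r_i$, and let $\alpha_i$ attain the maximum in \eqref{eq:dual} for $K_i=K(R_i,\nu_i)$. In the first case $K_i=0$. In both cases $|\alpha_i|\leq1/\tau$ and $\alpha_i(\mu_i-\nu_i)\geq0$. Define
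\[
h_i(w)=\log\Big\{1-\frac{\alpha_i(w-\nu_i)}{1+\eta}\Big\}.
\]
Then $\int e^{h_i}dP_i\leq1$, and concavity of the logarithm gives $\int h_i\,dR_i\geq K_i/(1+\eta)$. The expression in braces is at least $\eta/(1+\eta)$, so $h_i$ is Lipschitz with constant $1/(\eta\tau)$. On $\cG_i$, therefore,
\[
\int h_i\,d\wh P_i\geq\frac{K_i}{1+\eta}-\frac{5\rho}{\eta\tau}=\frac{K_i}{1+\eta}-\frac{5\tau}{\eta}.
\]
The variable $\exp(\sum_iN_i\int h_i\,d\wh P_i)$ has expectation at most 1, so
\[
\Pr(\text{no failure})\leq\exp\Big(-m\sum_i\omega_iK_i+CM\tau\Big).
\]
We have $|g(\nu_i)-g(\mu_i)|\leq\Lambda\tau$ for all $i$. Feasibility of $\omega$ for $R$, together with \eqref{eq:far}, gives $n^{-1}\sum_i\omega_iK_i\geq(x-C\tau)^2/2$. Since $B^2\tau\to0$, $\tau$ is $o(x)$ and $o(x^2)$ uniformly over $x>c_1/B$. For large $m$ the probability is thus at most $\exp\{-Mx^2/(2(1+\eta))\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:error}]
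We verify the hypotheses of Lemma \ref{lem:series} with $A=\delta/70$. Write $\psi=\psi(P)$ and let $\cG$ be the event of no failure, so that $\wt d_P(x)=\E[\phi_{\eta V}(x-Y_0)1_\cG]$.

\emph{Size of $e_x$.} Integrating the tail bound (b) gives, for real $t$,
\[
\E\big[e^{t(Y_0-\psi)}1_\cG\big]\leq\big(1+4|t|\sqrt{2\pi V}\big)e^{Vt^2/2}.
\]
Also $\phi_{\eta V}(w)\leq(2\pi\eta V)^{-1/2}\exp(-tw+\eta Vt^2/2)$. Taking $t=(x-\psi)/V_1$ yields
\begin{equation}\label{eq:ratio}
\wt d_P(x)\leq C(1+|u|)\,d_P(x).
\end{equation}
We have $u_0\leq C\sqrt{\log M}$, and $\chi(u)\leq\exp\{-\eta(|u|-u_0)^2/2\}$ for $|u|\geq u_0$. By \eqref{eq:ratio}, there is a constant $C_1$ such that $|e_x(P)|\leq\delta/70$ whenever $|u|>C_1\sqrt{\log M}$. For smaller $|u|$ we have $d_P(x)\geq M^{-C}$, while $\sup|\wt d_P-d_P|$ is negligible by (a). So $\|e_x\|\leq\delta/70$ for all $x$, once $m$ is large.

\emph{Approximation by polynomials.} Put $\Xi=\chi/\phi_1$. Then
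\begin{equation}\label{eq:split}
e_x(P)=\sqrt{V_1}\,\wt d_P(x)\,\Xi(u)-\chi(u).
\end{equation}
Since Algorithm \ref{alg:approx} uses at most $CM$ draws, $\sqrt{V_1}\,\wt d_P(x)$ is a polynomial in $P$ of degree at most $CM$. It is bounded by $C$. The first term in \eqref{eq:split} equals $e_x(P)+\chi(u)$, and so is at most 2.

From $\chi(u)=\int_{-u_0}^{u_0}\phi_{1/\eta}(u-w)\,dw$, we see that $\chi$ and $\Xi$ are entire functions, bounded in modulus by $3\exp(|u|^2)$. On the real line they are positive, and their logarithmic derivatives are at most $2|u|+u_0$ in absolute value.

Let $u^{(k)}$ be $u$ with $g$ replaced by $g_k$. It is a polynomial in $P$ of degree $k$. Both $|u|$ and $|u^{(k)}|$ are at most $U=C\sqrt M(1+|x|)$, where we take $C\geq1$. Let $k\geq k_0=\lceil10U^2\rceil$. In \eqref{eq:split}, first replace $u$ by $u^{(k)}$. The logarithms of $\Xi$ and $\chi$ change by at most
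\[
(2U+u_0)\,|u-u^{(k)}|\leq Ck\sup|g-g_k|.
\]
Both terms of \eqref{eq:split} are at most 2, so the resulting error is $O(k^{-p})$ for every $p$. Next replace $\Xi$ and $\chi$ by their Taylor polynomials of degree $k$ at zero. By Cauchy's estimate on the circle of radius $2U$, the further error is at most $Ce^{4U^2}2^{-k}\leq Ce^{-k/4}$. These bounds are uniform in $x$ and $P$.

The result is a polynomial of degree at most $CM+k^2\leq2k^2$. Put $D_0=2k_0^2$. For every $D'\geq D_0$, we have shown that $e_x$ is within $O((D')^{-p})$ of a polynomial of degree $D'$, for every $p$. As $D_0\geq M^2$, this error is at most $(\delta/70)(D_0/D')^5$ for large $m$. Lemma \ref{lem:series} now gives the estimator. Its expected cost is at most $16n^2D_0^4\leq CM^{10}(1+x^2)^8$, because $n\leq M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Abbreviate $d=d_P(x)$, $\chi=\chi(u)$ and $e=e_x(P)$. Step 1 returns a value with sub-probability density $(1-\delta)\chi\,\wt d_P(x)=(1-\delta)d(\chi+e)$. What is missing from the target is
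\[
d^{\rm res}=d-(1-\delta)d(\chi+e)=d\{\delta-(1-\delta)e\}+(1-\delta)d(1-\chi).
\]
The integral of $d^{\rm res}$ is the probability of reaching Step 2.

Let $Y^*\sim\N(\psi,V_1)$ and $Y'\sim\N(\psi,V_1/\eta)$ be independent. Then $T=(Y^*+\eta Y')/(1+\eta)$ and $\Delta=Y^*-Y'$ are independent, with laws $\N(\psi,V_1/(1+\eta))$ and $\N(0,(1+1/\eta)V_1)$. Also $Y^*=T+\eta\Delta/(1+\eta)$. The event $|\Delta|>u_0\sqrt{V_1}$ has probability $\delta$, and given this event $Y^*$ has density $d(1-\chi)/\delta$. This is therefore the density of the proposal in the second branch of Step 2.

It follows that one round of Step 2 returns a value with sub-probability density
\[
\frac13\,d\Big\{1-\frac{(1-\delta)e}{\delta}\Big\}+\frac{1-\delta}{3}\cdot\frac{d(1-\chi)}{\delta}=\frac{d^{\rm res}}{3\delta}.
\]
So the output of Step 2 has density $d^{\rm res}/\int d^{\rm res}$, and the output of the algorithm has density $d$.

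The last display also shows that Step 2 is reached with probability at most $3\delta$, and that each round succeeds with probability at least $(1-\delta)/3$. By Lemmas \ref{lem:crude} and \ref{lem:error}, a round has expected cost at most $CM^{10}$. Step 2 thus contributes at most $C\delta M^{10}=C$. Generating $Y'$ costs at most $A_g(1+\eta M)$ on average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}(ii)]
Run Algorithm \ref{alg:exact} with $M$ replaced by $(1+\eta)^2M$, so that $V_1=1/M$. By Propositions \ref{prop:approx} and \ref{prop:exact}, the expected cost is at most
\[
(1+\eta)^2\big\{(1+\eta)(c_g(P)+2\eta)+A_g\eta+o(1)\big\}M.
\]
Since $c_g(P)\leq\Lambda^2/4$ and $A_g$ does not depend on $\eta$, it suffices to take $\eta$ small and then $m_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
For $\tau>0$, let $g$ be a smooth nondecreasing function on $[0,1]$ that equals $\log$ on $[a,1]$ and has $g(0)\geq\log a-\tau$. Put $M=n^2/\sigma^2$. If $Y\sim\N(\psi(P),1/M)$, then $\wh p=\exp(nY-\sigma^2/2)$ is exact on $\cP_a^n$. Part (ii) follows from Lemma \ref{lem:crude} with $\tau=1$.

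For (iii), let $P\in\cP_{a'}^n$, and let $\omega$ satisfy \eqref{eq:feasible} over $\cP_a^n$. Take any $Q\in\cP_0^n$ with finite divergences, and let $\nu_i$ be its means. If $\nu_i\geq a$, put $Q_i'=Q_i$. Otherwise let $Q_i'$ be the mixture of $Q_i$ and $P_i$ that has mean $a$. By convexity, $\Kl(P_i\|Q_i')\leq\Kl(P_i\|Q_i)$. In the second case, the value of $g$ changes by at most $\tau$, and Pinsker's inequality gives $\Kl(P_i\|Q_i)\geq2(a'-a)^2$. Hence
\[
\big(\psi(Q)-\psi(Q')\big)^2\leq\frac{\tau^2}{2(a'-a)^2}\cdot\frac1n\sum_i\Kl(P_i\|Q_i).
\]
Apply \eqref{eq:feasible} to $Q'$, and use $(x+x')^2\leq(1+\eta)x^2+(1+1/\eta)x'^2$. This shows that the vector with entries $(1+\eta)\omega_i+(1+1/\eta)\tau^2/\{4(a'-a)^2\}$ satisfies \eqref{eq:feasible} over $\cP_0^n$. For $\tau$ small enough in terms of $\eta$ and $a'-a$, we conclude that
\[
c_g(P)\leq(1+\eta)c_a(P)+\eta.
\]
Since $c_a(P)$ is bounded away from zero by Proposition \ref{prop:constant}(i), part (iii) follows from Theorem \ref{thm:smooth}(ii).
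\end{proof}

\subsection*{Derivation of \eqref{eq:abc}}
Replacing a draw $w$ by a Bernoulli variable with mean $w$ preserves means, leaves $P_1$ unchanged, and does not increase the divergence. So only Bernoulli alternatives matter in \eqref{eq:single}. Put $k(t)=\kl(p,pe^t)$. Then $k(0)=k'(0)=0$, and $k''(t)=(1-p)pe^t/(1-pe^t)^2$ is increasing. Hence $k(t)/t^2=\int_0^1(1-s)k''(st)\,ds$ is increasing in $t$. The supremum of $t^2/(2k(t))$ is attained at the smallest admissible value, $t=\log(a/p)$.

\end{document}
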